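# Unbiased estimation of the expected discounted penalty function in the compound Poisson model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the Gerber–Shiu function can be estimated without bias when the premium rate is known. Under the usual safety loading and integrability conditions, we construct an exactly unbiased estimator for every discount rate and every observation time. It rests on an expansion in which Laguerre polynomials replace the root of the Lundberg equation. Under additional moment conditions, its mean $L^2$ error has the parametric rate. Yet for every unbiased estimator, all moments of order $p>1$ of this error are infinite. Under the same moment conditions, finite variance at a fixed positive initial capital is possible if and only if there is no discounting. We also find, locally and up to constants in the exponent, the least bias compatible with a given mean integrated squared error (MISE). For light-tailed claims, a modification without tuning parameter has parametric MISE and a bias that decays at least with Cramér's exponent. Without discounting, this exponent is optimal to first order along families of bounded claim distributions whose safety loading vanishes.

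**MSC2020 subject classifications:** Primary 62G05, 62P05; secondary 60G55.

**Keywords and phrases:** Gerber–Shiu function, unbiased estimation, bias–variance trade-off, Laguerre polynomials, Poisson U-statistics.

## 1. Introduction

### 1.1. The statistical problem

In the compound Poisson model, an insurer who starts with capital $u\ge0$ and earns premiums at rate $c>0$ holds at time $t$ the reserve
$$U_t=u+ct-\sum_{i=1}^{N_t}X_i .$$
Claims arrive according to a Poisson process $(N_t)$ of intensity $\lambda>0$. Their sizes $X_i$ are independent of each other and of $(N_t)$, with density $f$ on $(0,\infty)$. Let $\tau$ be the first time at which the reserve is negative. Given a discount rate $\delta\ge0$ and a measurable penalty $w\ge0$, the expected discounted penalty function of Gerber and Shiu (1998) is
$$\phi(u):=\mathbb E\big[e^{-\delta\tau}w(U_{\tau-},|U_\tau|)\mathbf 1_{\tau<\infty}\big].$$
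It is the ruin probability when $\delta=0$ and $w=1$.

We gather the unknown quantities in the finite measure $\nu(dx):=\frac\lambda c f(x)\,dx$, which we call the *model*. We set $\omega(y):=\int_y^\infty w(y,x-y)\,\nu(dx)$.

**Assumption 1** (safety loading). $\theta:=\int x\,\nu(dx)<1$.

**Assumption 2.** $0<\int_0^\infty(1+y)\,\omega(y)\,dy<\infty$.

Both assumptions are standard. The positivity in the second one only excludes the case $\phi=0$.

**Observations and goal.** We know $c$, $\delta$ and $w$, and we observe the claims during $[0,T]$. Dussap (2022) showed that a Laguerre projection estimator of $\phi$ reaches a MISE of order $1/T$ with no bias–variance compromise. The bias in that statement is the projection error, which can be made arbitrarily small at no cost. The statistical bias $\mathbb E\hat\phi-\phi$ is a different quantity, because $\phi$ depends nonlinearly on $\nu$. We ask whether it can be removed too, and at what price.

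Estimators of the ruin probability were studied by Frees (1986), Hipp (1989), Croux and Veraverbeke (1990) and Pitts (1994). Estimators of $\phi$ were studied by Shimizu (2012), Zhang and Su (2018) and Dussap (2022). These works concern consistency, limit laws, asymptotic efficiency and rates. The closest to ours is Croux and Veraverbeke (1990), who estimate finitely many terms of the Pollaczek–Khinchine series by U-statistics. For $\delta=0$, our estimator is a version of their idea with Poisson normalization and no truncation. The random number of claims is essential, since a sample of fixed size only allows unbiased estimation of polynomial functionals (Halmos, 1946).

For $\delta>0$, each term of that series involves the root of the Lundberg equation, which is an implicit function of $\nu$. Lagrange's theorem has been applied to this root before, notably by Dickson and Willmot (2005) to obtain the density of $\tau$. We need an expansion in powers of $\nu$, as in light-traffic analysis (Reiman and Simon, 1989), and it must converge absolutely on the whole range $\theta<1$.

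General lower bounds for the bias–variance trade-off are due to Doss and Sethuraman (1989), Liu and Brown (1993), Low (1995), and Derumigny and Schmidt-Hieber (2023). We know of no such result for $\phi$, and of no earlier exactly unbiased estimator of $\phi$.

Under Assumptions 1 and 2, we prove the following.

- An unbiased estimator exists for every $T>0$ and $\delta\ge0$, and it is unique among symmetric functions of the claim sizes. The $L^2$ error of any unbiased estimator has no finite moment of order $p>1$.
- Under a moment condition (Assumption 3), the first moment of this error is $O(T^{-1/2})$ for our estimator. For $u>0$, the value $\phi(u)$ has an unbiased estimator with finite variance if and only if $\delta=0$.
- Under the same condition, we find the order of the logarithm of the least bias compatible with a given MISE, on a neighbourhood of any model. At parametric MISE, this bias is exponentially small in $T$, even for heavy-tailed claims.
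- For light-tailed claims (Assumption 4), we reach Cramér's exponent. For $\delta=0$, it is optimal to first order as $\theta\to1$ along families with bounded claims.

**Outline of the paper.** Section 2 constructs the estimator, and Section 3 studies the moments of unbiased estimators. Section 4 is devoted to the bias–variance trade-off. Section 5 concludes, and the proofs are in Section 6.

### 1.2. Notations and preliminaries

We use the following notations:

- $n:=cT$, $q:=\delta/c$, $\sigma^2:=\int x^2\,\nu(dx)$, $\bar\nu(y):=\nu((y,\infty))$ and $\nu(F):=\int F\,d\nu$.
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R_+)$, and $\mathcal L$ is the Laplace transform.
- $g_x:=\mathbf 1_{[0,x)}$, $h_x(u):=\mathbf 1_{u<x}\int_u^xw(y,x-y)\,dy$ and $H(x):=\|h_x\|$.
- $C$ is a constant that does not depend on $T$ and may change from line to line.

Since $2H(x)\le\|h_x\|_{L^\infty}+\|h_x\|_{L^1}$, Assumption 2 implies $\nu(H)<\infty$.

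The function
$$\kappa(s):=s-q-\int(1-e^{-sx})\,\nu(dx)$$
satisfies $\kappa'\ge1-\theta$ on $\mathbb R_+$. Its unique non-negative zero $\rho$ is the Lundberg root. We have $\rho=0$ if $\delta=0$, and $\rho>q$ otherwise.

**Theorem 1.1** (Gerber and Shiu, 1998). *Under Assumptions 1 and 2, $\phi=\sum_{l\ge0}h*g^{*l}$, where*
$$g(u):=\int_u^\infty e^{-\rho(x-u)}\,\nu(dx),\qquad h(u):=\int_u^\infty e^{-\rho(y-u)}\omega(y)\,dy .$$

In particular, $\phi$ is bounded, continuous and square integrable. We have $(s-\rho)(1-\mathcal Lg(s))=\kappa(s)$ and $(s-\rho)\mathcal Lh(s)=\mathcal L\omega(\rho)-\mathcal L\omega(s)$. Therefore
$$\kappa(s)\,\mathcal L\phi(s)=\mathcal L\omega(\rho)-\mathcal L\omega(s),\qquad s>0. \tag{1}$$

The unordered sample $\eta:=\{X_1,\dots,X_{N_T}\}$ is a Poisson point process with intensity $n\nu$. If $b>-1$ is $\nu$-integrable, the likelihood ratio of the model $(1+b)\nu$ with respect to $\nu$ is
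$$\Lambda_\nu(b):=e^{-n\nu(b)}\prod_{i=1}^{N_T}(1+b(X_i)). \tag{2}$$
We use the same formula for bounded complex $b$.

A *neighbourhood* of $\nu$ is a set
$$\mathcal V_r(\nu):=\{(1+b)\nu:\ \sup|b|\le r\},\qquad 0<r<1,\quad (1+r)\theta<1 .$$
An estimator is *unbiased near $\nu$* if it is integrable and has the correct mean under every model of some neighbourhood of $\nu$. For estimators of the whole function $\phi$, the mean is a Bochner integral in $L^2(\mathbb R_+)$.

## 2. The unbiased estimator

We first eliminate the Lundberg root. Let $L_i(x):=\sum_{l=0}^i\binom il(-x)^l/l!$ be the Laguerre polynomials. For $a,y\ge0$, define
$$K_0(a,y):=e^{-qa},\qquad K_j(a,y):=-\frac{qa}{j}\,e^{-q(a+y)}\sum_{i=0}^{j-1}L_i\big(q(a+y)\big)\quad(j\ge1).$$
These functions do not depend on the model.

**Proposition 2.1.** *We have $|K_j|\le1$ for all $j$. Under Assumption 1, for all $a\ge0$,*
$$e^{-\rho a}=K_0(a,0)+\sum_{j\ge1}\int_{\mathbb R_+^j}K_j(a,y_1+\dots+y_j)\prod_{i=1}^j\bar\nu(y_i)\,dy. \tag{3}$$

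The $j$-th term is at most $\theta^j$ in absolute value, so the safety loading condition alone gives absolute convergence.

For $k\ge1$ and $x=(x_1,\dots,x_k)$, let
$$\Gamma_k(x)(u):=\sum_{l=1}^k\int_{\Delta_l}w(y_1,x_1-y_1)\,K_{k-l}\Big(y_1+\sum_{i=2}^lx_i-u,\ \sum_{i=l+1}^ky_i\Big)\,dy,$$
where $\Delta_l$ is the set of $y\in\prod_{i=1}^k(0,x_i)$ such that $0\le u-\sum_{i=2}^ly_i<y_1$. Our estimator is
$$\tilde\phi:=\sum_{k\ge1}\Phi_k,\qquad \Phi_k:=\frac1{n^k}\sum_{\substack{i_1,\dots,i_k\le N_T\\ \text{distinct}}}\Gamma_k(X_{i_1},\dots,X_{i_k}).$$
The sum is finite, because $\Phi_k=0$ for $k>N_T$.

**Theorem 2.2.** *Let $T>0$ and $\delta\ge0$. Under Assumptions 1 and 2:*

1. *$\mathbb E\tilde\phi(u)=\phi(u)$ for every $u\ge0$. Moreover, $\mathbb E\|\tilde\phi\|\le\nu(H)/(1-\theta)^2$ and $\mathbb E\tilde\phi=\phi$ in $L^2(\mathbb R_+)$.*
2. *If $F$ is unbiased for $\phi(u)$ near $\nu$, then $\mathbb E_\nu[F\mid\eta]=\tilde\phi(u)$ almost surely.*

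**Remark 2.3.** If $\delta=0$, then $\Gamma_k(x)=h_{x_1}*g_{x_2}*\dots*g_{x_k}$. The identity $l!=\int_0^\infty a^le^{-a}da$ then gives
$$\mathcal L\tilde\phi(s)=\frac1n\sum_i\mathcal Lh_{X_i}(s)\int_0^\infty e^{-a}\prod_{j\ne i}\Big(1+\frac an\mathcal Lg_{X_j}(s)\Big)da .$$
Replacing the product by $\exp\big(\frac an\sum_j\mathcal Lg_{X_j}(s)\big)$ gives, for large $s$, the transform of the plug-in estimator.

**Remark 2.4.** Unbiasedness allows short records to be pooled. Consider independent portfolios whose models are i.i.d. and satisfy Assumptions 1 and 2, with $\nu(H)/(1-\theta)^2$ integrable. By the law of large numbers, the average of their estimators converges in $L^2(\mathbb R_+)$ to the mean Gerber–Shiu function, with $T$ fixed and arbitrarily small.

To study the accuracy of $\tilde\phi$, we need second moments.

**Assumption 3.** $\sigma^2<\infty$ and $\nu(H^2)<\infty$.

For $w=1$, this means $\mathbb E[X_1^3]<\infty$.

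**Theorem 2.5.** *Under Assumptions 1, 2 and 3, there is a function $\ell:(0,\infty)\to L^2(\mathbb R_+)$ with $\mathcal I:=\nu(\|\ell\|^2)<\infty$ such that, for all $T>0$,*
$$\mathbb E\Big\|\tilde\phi-\phi-\Big(\frac1n\sum_{i=1}^{N_T}\ell(X_i)-\nu(\ell)\Big)\Big\|\le\frac Cn .$$
*In particular, $\mathbb E\|\tilde\phi-\phi\|\le\sqrt{\mathcal I/n}+C/n$. For bounded $b$, the derivative of $z\mapsto\phi_{(1+zb)\nu}$ at $0$ is $\nu(b\ell)$.*

The Fisher information in the direction $b$ is $n\nu(b^2)$. Hence $\mathcal I/n$ is the sum of the Cramér–Rao bounds for the coordinates of $\phi$ in an orthonormal basis. In terms of its limit law, $\tilde\phi$ loses nothing by being unbiased.

## 3. Moments of unbiased estimators

Theorem 2.5 controls the first moment of the error. No higher moment is finite, for this or any other unbiased estimator.

**Theorem 3.1.** *Let $T>0$ and $\delta\ge0$, and let $\nu$ satisfy Assumptions 1 and 2. If $\hat\phi$ is unbiased for $\phi$ near $\nu$, then $\mathbb E_\nu\|\hat\phi-\phi\|^p=\infty$ for every $p>1$.*

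This holds even when the claims and the penalty are bounded. It implies that every estimator with finite MISE is biased somewhere in each neighbourhood of $\nu$.

At a fixed initial capital, the answer depends on discounting.

**Theorem 3.2.** *Let $\nu$ satisfy Assumptions 1 and 2.*

1. *If $\delta=0$, $u>0$ and Assumption 3 holds, then $\operatorname{Var}\tilde\phi(u)$ is finite for every $T>0$ and is $O(1/T)$ as $T\to\infty$. It is the least variance among estimators of $\phi(u)$ that are unbiased near $\nu$.*
2. *If $\delta>0$, $u\ge0$ and $T>0$, then every estimator $F$ of $\phi(u)$ that is unbiased near $\nu$ satisfies $\mathbb E_\nu|F|^p=\infty$ for every $p>1$.*

Discounting reduces the weight of the unobserved future, so one might expect it to help. The obstruction is that the Lundberg root becomes multivalued when continued analytically in $\nu$.

## 4. The bias–variance trade-off

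### 4.1. The general case

Stopping the series makes the MISE finite. For $m\ge1$, let $\tilde\phi_m:=\sum_{k\le m}\Phi_k$.

**Proposition 4.1.** *Under Assumptions 1, 2 and 3, we have $\|\mathbb E\tilde\phi_m-\phi\|\le Cm\theta^m$. If $n\ge1$ and $\theta^2+m\sigma^2/n\le\theta_1^2$ for a fixed $\theta_1\in(0,1)$, then*
$$\Big|\mathbb E\|\tilde\phi_m-\phi\|^2-\frac{\mathcal I}n\Big|\le C\Big(m^2\theta^m+\frac1{n^2}\Big).$$
*The constants do not depend on $m$.*

Taking $m$ to be a small multiple of $n$ gives an exponentially small bias, without any exponential moment. The next theorem shows that no estimator does better, up to the constant in the exponent. It also says what a larger MISE can buy.

**Theorem 4.2.** *Let $\delta\ge0$, let $\nu$ satisfy Assumptions 1, 2 and 3, and let $\mathcal V$ be a neighbourhood of $\nu$. Define*
$$\beta(T,V):=\inf\Big\{\sup_{\nu'\in\mathcal V}\|\mathbb E_{\nu'}\hat\phi-\phi_{\nu'}\|\ :\ \sup_{\nu'\in\mathcal V}\mathbb E_{\nu'}\|\hat\phi-\phi_{\nu'}\|^2\le V\Big\},$$
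*where the infimum is over all estimators. There is a constant $C_0$ such that, for all $n\ge C_0$ and $V\ge C_0/n$,*
$$e^{-C_0Q}\le\beta(T,V)\le e^{-Q/C_0},\qquad Q:=n+\frac{A}{\log(e+A/n)},\quad A:=\log\max(V,1).$$

Thus, raising the allowed MISE from $C_0/n$ to $e^n$ does not change the order of $\log\beta$.

### 4.2. The light-tailed case

**Assumption 4.** There is $s_*>0$ such that $\int xe^{s_*x}\,\nu(dx)=1$ and $\int H(x)^2e^{s_*x}\,\nu(dx)<\infty$.

This implies Assumption 3. The concave function $I(s):=s-\int(e^{sx}-1)\,\nu(dx)$ is then maximal at $s_*$. Its maximum $\gamma(\nu):=I(s_*)>0$ is Cramér's exponent for the event that claims exceed premiums during $[0,T]$. We discard the estimator on this event:
$$\phi^\flat:=\tilde\phi\,\mathbf 1_{\{X_1+\dots+X_{N_T}<cT\}}.$$

**Theorem 4.3.** *Let $\delta\ge0$. Under Assumptions 1, 2 and 4, for $T$ large enough,*
$$\mathbb E\|\phi^\flat-\phi\|^2\le\frac{\mathcal I}n+\frac C{n^2},\qquad\|\mathbb E\phi^\flat-\phi\|\le Cn^2e^{-\gamma(\nu)n}.$$

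For the converse, let $\nu_*$ be a model supported by a bounded interval $(0,\bar x]$, which satisfies Assumptions 2 and 3 and has $\int x\,\nu_*(dx)=1$. For $0<z<1/\bar x$, the model
$$\nu_z(dx):=(1-zx)\,\nu_*(dx) \tag{4}$$
satisfies Assumptions 1 to 4, and its safety loading vanishes as $z\to0$.

**Theorem 4.4.** *Let $\delta=0$. Let $(\hat\phi_T)$ be estimators whose MISE is at most $e^{o(T)}$ under each model (4). Set*
$$\hat\gamma(z):=\liminf_{T\to\infty}\,-\frac1n\log\|\mathbb E_{\nu_z}\hat\phi_T-\phi_{\nu_z}\|.$$
*Then $\liminf_{z\to0}\hat\gamma(z)/\gamma(\nu_z)\le1$.*

So for $\delta=0$ and any $\varepsilon>0$, no estimator satisfies Theorem 4.3 on all these models with $\gamma$ replaced by $(1+\varepsilon)\gamma$.

## 5. Conclusion

Whether estimating $\phi$ requires a bias–variance compromise depends on the loss. Under Assumptions 1 to 3, the bias can be removed entirely while the mean $L^2$ error stays parametric. For the MISE, a compromise is unavoidable, and it takes place at an exponentially small scale.

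We have identified the constant in the exponent only for $\delta=0$ and in the limit of small safety loading. Its value at a fixed loading, or with discounting, remains open. We have not studied the numerical evaluation of the estimators.

## 6. Proofs

### 6.1. Proofs of Section 2

*Proof of Proposition 2.1.* The case $q=0$ is trivial, so let $q>0$. We use three classical facts (Abramowitz and Stegun, 1972, Chapter 22):
$$|L_i(x)|\le e^{x/2}\ \ (x\ge0),\qquad \sum_{i<j}L_i=L^{(1)}_{j-1},\qquad \frac{d^{j-1}}{dx^{j-1}}(x^je^{-x})=(j-1)!\,xe^{-x}L^{(1)}_{j-1}(x).$$
For $j\ge1$, the first gives $|K_j(a,y)|\le qae^{-qa/2}\le2/e$. The other two give
$$K_j(a,y)=-\frac a{j!}\,\partial_q^{\,j-1}\big(q^je^{-q(a+y)}\big). \tag{5}$$

Let $\Pi(s):=\int(1-e^{-sx})\,\nu(dx)=s\mathcal L\bar\nu(s)$. For $0\le z<1/\theta$, let $\rho(z)$ be the positive solution of $s=q+z\Pi(s)$. Since $1-z\Pi'\ge1-z\theta>0$, the function $\rho(\cdot)$ is real analytic. For small $z$, Lagrange's theorem gives
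$$e^{-a\rho(z)}=e^{-aq}+\sum_{j\ge1}\frac{z^j}{j!}\,\partial_q^{\,j-1}\big[-ae^{-aq}q^j\,\mathcal L\bar\nu(q)^j\big].$$
We may differentiate under the integrals because $q>0$. By (5), the coefficient of $z^j$ is the $j$-th term of (3). It is bounded by $(\int\bar\nu)^j=\theta^j$, so the series is analytic for $|z|<1/\theta$. The identity therefore extends to $z=1$. ∎

*Proof of Theorem 2.2.* Since $|K_j|\le1$,
$$|\Gamma_k(x)(u)|\le\sum_{l=1}^k(h_{x_1}*g_{x_2}*\dots*g_{x_l})(u)\,x_{l+1}\cdots x_k .$$
The same bound holds with absolute values inside the integrals defining $\Gamma_k$. By Young's inequality,
$$|\Gamma_k(x)(u)|\le k\,h_{x_1}(0)\,x_2\cdots x_k,\qquad\|\Gamma_k(x)\|\le k\,H(x_1)\,x_2\cdots x_k. \tag{6}$$
The integrals of these bounds against $\nu^{\otimes k}$ are $k\theta^{k-1}\int\omega$ and $k\theta^{k-1}\nu(H)$. Both are summable in $k$.

Writing out the convolutions, we get
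$$(h*g^{*(l-1)})(u)=\int\nu^{\otimes l}(dx)\int w(y_1,x_1-y_1)\,e^{-\rho(y_1+x_2+\dots+x_l-u)}\,dy,$$
where $y\in\prod_{i\le l}(0,x_i)$ is subject to $0\le u-\sum_{i=2}^ly_i<y_1$. On this set, $y_1+x_2+\dots+x_l-u>0$. Insert (3), write $\bar\nu(y_i)=\int\mathbf 1_{y_i<x_i}\,\nu(dx_i)$ for the new variables, and group the terms by $k=l+j$. Theorem 1.1 and Fubini's theorem give
$$\phi=\sum_{k\ge1}\int\Gamma_k\,d\nu^{\otimes k}. \tag{7}$$

By the Mecke formula (Reitzner and Schulte, 2013, equation (1)), the sum of an integrable function over the ordered $k$-tuples of distinct points of $\eta$ has mean equal to its integral against $(n\nu)^{\otimes k}$. Hence
$$\mathbb E\Phi_k=\int\Gamma_k\,d\nu^{\otimes k},\qquad\mathbb E\|\Phi_k\|\le k\,\nu(H)\,\theta^{k-1}, \tag{8}$$
and $\sum_k\mathbb E|\Phi_k(u)|<\infty$. Summing over $k$ proves the first assertion.

For the second, let $G:=\mathbb E_\nu[F\mid\eta]-\tilde\phi(u)$. For some $r>0$, we have $\mathbb E_\nu[G\Lambda_\nu(b)]=0$ whenever $\sup|b|\le r$. Take a finite partition $(E_i)$ of $(0,\infty)$ and $b=\sum_i(z_i-1)\mathbf 1_{E_i}$. The power series $\mathbb E_\nu\big[G\prod_iz_i^{\#(\eta\cap E_i)}\big]$ converges on the unit polydisc and vanishes when all $z_i\in(1-r,1)$. Its coefficients are therefore zero, so $G$ has zero conditional mean given the counts. Refining the partition and using martingale convergence gives $G=0$. ∎

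The next lemma bounds the Wiener–Itô components of a U-statistic.

**Lemma 6.1.** *Let $\Gamma$ take values in a separable Hilbert space, with $\|\Gamma(x)\|\le H(x_1)P(x_2)\cdots P(x_k)$, where $P>0$ and $H,P\in L^2(\nu)$. Set*
$$a_1:=\nu(P),\qquad a_2:=\nu(P^2),\qquad B:=\max\big\{\nu(H)/a_1,\ (\nu(H^2)/a_2)^{1/2}\big\}.$$
*Let $\Phi$ be defined as $\Phi_k$, with kernel $\Gamma$. Then $\Phi-\mathbb E\Phi=\sum_{i=1}^k\Phi^{(i)}$, where $\Phi^{(i)}$ lies in the $i$-th chaos of $\eta$ and*
$$\mathbb E\|\Phi^{(i)}\|^2\le B^2\binom ki a_1^{2(k-i)}\Big(\frac{ka_2}n\Big)^i .$$

*Proof.* Conditioning on $N_T$ shows that $\Phi$ is square integrable. Let $\Gamma^{(i)}$ be the symmetrization of $\Gamma$, integrated against $\nu$ in $k-i$ variables. Lemma 3.5 of Reitzner and Schulte (2013), applied to each coordinate, gives the decomposition, with
$$\mathbb E\|\Phi^{(i)}\|^2=\frac{i!}{n^i}\binom ki^2\int\|\Gamma^{(i)}\|^2d\nu^{\otimes i},\qquad\Phi^{(1)}=\frac kn\sum_j\Gamma^{(1)}(X_j)-k\,\nu(\Gamma^{(1)}).$$
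Each permuted version of $\Gamma$, integrated in $k-i$ variables, has $L^2(\nu^{\otimes i})$ norm at most $Ba_1^{k-i}a_2^{i/2}$. The same holds for their average $\Gamma^{(i)}$. We conclude with $i!\binom ki\le k^i$. ∎

*Proof of Theorem 2.5.* By (6), Lemma 6.1 applies to $\Gamma_k/k$ with $P(x)=x$, $a_1=\theta$ and $a_2=\sigma^2$. The functions $\ell_k:=k\Gamma_k^{(1)}$ satisfy
$$\nu(\|\ell_k\|^2)^{1/2}\le B\sigma k^2\theta^{k-1}. \tag{9}$$
Thus $\ell:=\sum_k\ell_k$ is square integrable, and $\sum_k\Phi_k^{(1)}=n^{-1}\sum_i\ell(X_i)-\nu(\ell)$ has mean squared norm $\mathcal I/n$.

Let $Y_k:=\Phi_k-\mathbb E\Phi_k-\Phi_k^{(1)}$ and $\xi_k:=k^2\sigma^2/(n\theta^2)$. Since $\binom ki\le k^2\binom k{i-2}$ for $i\ge2$,
$$\mathbb E\|Y_k\|^2\le(kB\theta^k)^2\,\xi_k^2\Big(1+\frac{\xi_k}k\Big)^k=\frac{B^2\sigma^4k^6}{\theta^4n^2}\Big(\theta^2+\frac{k\sigma^2}n\Big)^k. \tag{10}$$
If $\xi_k\le1$, this gives $\mathbb E\|Y_k\|\le\sqrt e\,kB\theta^k\xi_k$. If $\xi_k>1$, we use (8) and (9) instead:
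$$\mathbb E\|Y_k\|\le2\,\mathbb E\|\Phi_k\|+\mathbb E\|\Phi_k^{(1)}\|\le kB\theta^k(2+\sqrt{\xi_k})\le3kB\theta^k\xi_k .$$
Hence $\sum_k\mathbb E\|Y_k\|\le3B\sigma^2n^{-1}\sum_kk^3\theta^{k-2}$, which is the required bound.

Finally, replace $\nu$ by $(1+zb)\nu$ in (7). This gives a series of polynomials in $z$, which by (6) converges uniformly on a complex disc around $0$. Termwise differentiation at $0$ gives $\sum_k\nu(b\ell_k)=\nu(b\ell)$. ∎

### 6.2. Proofs of Section 3

**Lemma 6.2.** *Let $b$ be real and bounded. Let $F$ be a statistic with values in a separable Hilbert space, with $\mathbb E_\nu\|F\|^p<\infty$ for some $p>1$. Then $G(z):=\mathbb E_\nu[F\Lambda_\nu(zb)]$ is entire. If $p=2$,*
$$\|G(z)\|\le(\mathbb E_\nu\|F\|^2)^{1/2}\exp\big(n\nu(b^2)|z|^2/2\big).$$

*Proof.* On $|z|\le R$, the function $\Lambda_\nu(zb)$ is bounded by a constant times $(1+R\sup|b|)^{N_T}$, which has moments of every order. Hölder's inequality and dominated convergence show that $G$ is entire. The bound follows from the Cauchy–Schwarz inequality and the identity $\mathbb E_\nu|\Lambda_\nu(zb)|^2=\exp(n\nu(b^2)|z|^2)$. ∎

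We now find, through any model, a line along which a linear functional of $\phi$ has a pole. Given $b$, a subscript $z$ refers to the measure $(1+zb)\nu$. The functions $\kappa_z$, $\omega_z$ and $\bar\nu_z$ are affine in $z$, so they are defined for all complex $z$. Set
$$\chi_s(x):=1-e^{-sx},\qquad J_s(x):=\int_0^xe^{-sy}w(y,x-y)\,dy,$$
so that $\mathcal L\omega(s)=\nu(J_s)$.

**Lemma 6.3.** *Under Assumptions 1 and 2, there are a bounded real function $b$, a function $v\in L^2(\mathbb R_+)$ and a real number $\alpha$ such that, for all small real $z$,*
$$(1-z)\langle\phi_z,v\rangle=1+\alpha(1-z). \tag{11}$$
*If $\delta>0$, we may also require that $\nu(b\chi_\rho)\ne0$ and that, for some $s_1,s_2>\rho$,*
$$\kappa_1(s_1)=\kappa_1(s_2)=0,\qquad\mathcal L\omega_1(s_1)\ne\mathcal L\omega_1(s_2). \tag{12}$$

*Proof.* **Case $\delta=0$.** Take the constant $b$ given by $1+b=1/\nu(\chi_1)$. Then $\kappa_z(1)=(1-z)\kappa(1)$, and (1) reads
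$$(1-z)\,\kappa(1)\,\mathcal L\phi_z(1)=(1+zb)\big(\mathcal L\omega(0)-\mathcal L\omega(1)\big).$$
The right side is affine in $z$ and positive at $z=1$. Dividing by this value gives (11).

**Case $\delta>0$.** The functions $\chi_s$, $s>0$, are linearly independent in $L^1(\nu)$. Indeed, $\nu$ has a density, and a nontrivial combination of them has isolated zeros. For $s>\rho$, put $\tilde\chi_s:=\chi_s/(s-q)$.

We claim that, for some distinct $s_1,s_2>\rho$, the function $J_{s_1}-J_{s_2}$ is not a multiple of $\tilde\chi_{s_1}-\tilde\chi_{s_2}$ in $L^1(\nu)$. Suppose on the contrary that
$$J_s-J_{s'}=a(s,s')(\tilde\chi_s-\tilde\chi_{s'})\quad\text{for all distinct } s,s'>\rho .$$
Adding these relations around three distinct points and using independence shows that $a(s,s')$ is a constant $a$. Letting $s'\to\infty$ gives $J_s=a\tilde\chi_s$. Hence $(s-q)\mathcal L\omega(s)=a\,\nu(\chi_s)$ for $s>\rho$, and by analyticity for all $s>0$. Taking $s=q$ gives $a=0$. Then $\omega=0$, which contradicts Assumption 2 and proves the claim.

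Fix such $s_1,s_2$. Let $\mathcal A$ be the set of bounded real $b$ such that $\nu((1+b)\tilde\chi_{s_i})=1$ for $i=1,2$. These two conditions say that $\kappa_1(s_i)=0$. By independence, $\mathcal A$ is a nonempty affine space, and $b\mapsto\nu(b\chi_\rho)$ is not identically zero on it.

The map $b\mapsto\nu((1+b)(J_{s_1}-J_{s_2}))$ is not identically zero on $\mathcal A$ either. Otherwise $J_{s_1}-J_{s_2}$ would be a combination of $\tilde\chi_{s_1}$ and $\tilde\chi_{s_2}$ with coefficients summing to zero, against the claim. A real affine space is not the union of two proper affine subspaces, so some $b\in\mathcal A$ makes both maps nonzero. This gives (12).

For this $b$, we have $\kappa_z(s_i)=(1-z)\kappa(s_i)$. Subtracting (1) at $s_2$ from (1) at $s_1$ eliminates the Lundberg root:
$$(1-z)\big[\kappa(s_1)\mathcal L\phi_z(s_1)-\kappa(s_2)\mathcal L\phi_z(s_2)\big]=\mathcal L\omega_z(s_2)-\mathcal L\omega_z(s_1).$$
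The right side is affine in $z$ and nonzero at $z=1$. Dividing by this value gives (11). ∎

*Proof of Theorem 3.1.* Suppose that the $p$-th moment is finite. By Lemma 6.2, $G(z):=\mathbb E_\nu[\langle\hat\phi,v\rangle\Lambda_\nu(zb)]$ is entire. By (11), $(1-z)G(z)=1+\alpha(1-z)$ for small real $z$, hence for all $z$. At $z=1$ this reads $0=1$. ∎

*Proof of Theorem 3.2.* **First assertion.** Since $h_x$ is non-increasing, $h_x(u)\le H(x)/\sqrt u$. For $k\ge2$, we have $g_{x_2}*\dots*g_{x_k}\le u^{k-2}/(k-2)!$ on $[0,u]$, and $\int_0^uh_{x_1}\le\sqrt u\,H(x_1)$. Hence
$$0\le\Gamma_k(x)(u)\le H(x_1)\,C^k/k!\qquad(k\ge1),$$
with $C$ depending on $u$. Apply Lemma 6.1 with $P=1$ and $a_1=a_2=a:=\lambda/c$. For $n\ge n_0>0$, it gives
$$\operatorname{Var}\Phi_k(u)\le\frac{n_0}n\Big(\frac{BC^k}{k!}\Big)^2\Big(a^2+\frac{ka}{n_0}\Big)^k .$$
The square roots are summable in $k$, which proves the variance bounds. Minimality follows from Theorem 2.2(2) and Jensen's inequality.

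**Second assertion.** Take $b,s_1,s_2$ from Lemma 6.3, and suppose that $\mathbb E_\nu|F|^p<\infty$. By Lemma 6.2, $z\mapsto\phi_z(u)$ extends to an entire function $G$.

Dividing (1) by $s$ and inverting the Laplace transform gives, for small real $z$, the Volterra equation
$$\phi_z=(q+\bar\nu_z)*\phi_z+\mathcal L\omega_z(\rho_z)-1*\omega_z .$$
It holds everywhere on $\mathbb R_+$ by continuity. Its solution is the usual representation by the scale function:
$$\phi_z=\mathcal L\omega_z(\rho_z)\,S_z-S_z*\omega_z,\qquad S_z:=\sum_{k\ge0}(q+\bar\nu_z)^{*k}*1 .$$
On $[0,u]$, the $k$-th term of $S_z$ is a polynomial in $z$ bounded by $(C(1+|z|)u)^k/k!$. So $S_z(u)$ and $(S_z*\omega_z)(u)$ are entire in $z$, and $S_0(u)\ge1$. Consequently,
$$M(z):=\frac{G(z)+(S_z*\omega_z)(u)}{S_z(u)}$$
is meromorphic on $\mathbb C$, and it equals $\mathcal L\omega_z(\rho_z)$ for small real $z$.

Let $\Omega:=\{s:\Re s>0,\ \nu(b\chi_s)\ne0\}$. This is a half-plane minus a discrete set, so it is connected. The function $\zeta(s):=\kappa(s)/\nu(b\chi_s)$ is holomorphic on $\Omega$ and satisfies $\kappa_{\zeta(s)}(s)=0$. We have $\rho\in\Omega$ and $\zeta(\rho)=0$. Since $\nu(b\chi_{s_i})=\kappa(s_i)>0$, we also have $s_i\in\Omega$ and $\zeta(s_i)=1$.

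For real $s$ near $\rho$, the number $\zeta(s)$ is real and small, and $\rho_{\zeta(s)}=s$. Thus
$$M(\zeta(s))=\mathcal L\omega_{\zeta(s)}(s).$$
Both sides are meromorphic on $\Omega$, so this holds throughout $\Omega$. Evaluating at $s_1$ and $s_2$ gives $\mathcal L\omega_1(s_1)=M(1)=\mathcal L\omega_1(s_2)$, which contradicts (12). ∎

### 6.3. Proofs of Section 4

*Proof of Proposition 4.1.* The bias bound follows from (7) and (8). Since different chaoses are orthogonal,
$$\mathbb E\|\tilde\phi_m-\phi\|^2=\|\mathbb E\tilde\phi_m-\phi\|^2+\frac1n\,\nu\Big(\Big\|\sum_{k\le m}\ell_k\Big\|^2\Big)+\mathbb E\Big\|\sum_{k\le m}Y_k\Big\|^2. \tag{13}$$
By (9), the second term differs from $\mathcal I/n$ by at most $Cm^2\theta^m/n$. By (10) and Minkowski's inequality, the third is at most $Cn^{-2}(\sum_kk^3\theta_1^k)^2$. ∎

*Proof of Theorem 4.2.* Write $\mathcal V=\mathcal V_r(\nu)$. In this proof, constants do not depend on $V$.

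**Upper bound.** On $\mathcal V$, the quantities $\theta$, $\sigma^2$, $\nu(H)$ and $\nu(H^2)$ change by factors in $[1-r,1+r]$. The preceding bounds are therefore uniform on $\mathcal V$. In particular, the bias of $\tilde\phi_m$ is at most $Ce^{-m/C}$.

If $A\le n$, then $Q\le2n$. Take $m=\lfloor\varepsilon n\rfloor$ with $\varepsilon$ small. For large $n$, Proposition 4.1 gives a MISE of at most $C/n$ and the required bias.

If $A>n$, take $m=\lfloor\varepsilon A/\log(e+A/n)\rfloor$ with $\varepsilon\le1$. By (9), (10) and (13), the MISE is at most
$$Cm^8(1+Cm/n)^m\le C\exp\big(Cm\log(e+m/n)\big)\le Ce^{C\varepsilon A},$$
where $C$ does not depend on $\varepsilon$. This is at most $e^A=V$ for $\varepsilon$ small and $n$ large. Since $Q\le3A/\log(e+A/n)$ in this case, the bias is again as required.

**Lower bound.** Let $\hat\phi$ have MISE at most $V$ and bias at most $\beta$ on $\mathcal V$. With the notations of Lemma 6.3, set
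$$D(z):=1+(1-z)\big(\alpha-\mathbb E_\nu[\langle\hat\phi,v\rangle\Lambda_\nu(zb)]\big).$$
Then $D(1)=1$. By Lemma 6.2, $D$ is entire and $\log|D(z)|\le A/2+Cn(1+|z|^2)$. By (11), $|D|\le2\|v\|\beta$ on a fixed interval $[-r',r']$ with $0<r'<1$.

Let $R_0>1$ solve $r'(R_0+R_0^{-1})=2$. Apply Hadamard's three circles theorem to $\zeta\mapsto D(r'(\zeta+\zeta^{-1})/2)$ with the radii $1<R_0<R$. It gives
$$\log\frac1{2\|v\|\beta}\le\frac{\log R_0}{\log(R/R_0)}\Big(\frac A2+CnR^2\Big).$$
Take $R=R_0(e+A/n)^{1/4}$. Then $nR^2\le R_0^2(en+A)$, so the right side is at most $CQ$. ∎

*Proof of Theorem 4.3.* Let $\hat\theta:=n^{-1}\sum_iX_i$, and let $\nu^s(dx):=e^{sx}\nu(dx)$ for $0\le s\le s_*$. By (2), for every statistic $F\ge0$ and every real $y$,
$$\mathbb E_\nu[F\mathbf 1_{\hat\theta\ge y}]\le\exp\Big(-nsy+n\int(e^{sx}-1)\,\nu(dx)\Big)\,\mathbb E_{\nu^s}F. \tag{14}$$

**Bias.** Take $s=s_*-1/n$. Then $\int x\,\nu^s(dx)\le1-\sigma^2/n$ and $I(s)\ge\gamma(\nu)-1/n$. Applying (8) under $\nu^s$ gives $\mathbb E_{\nu^s}\|\tilde\phi\|\le\nu^{s_*}(H)\,n^2/\sigma^4$. Since $\tilde\phi$ is unbiased, (14) with $y=1$ yields
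$$\|\mathbb E\phi^\flat-\phi\|\le\mathbb E\big[\|\tilde\phi\|\mathbf 1_{\hat\theta\ge1}\big]\le Cn^2e^{-\gamma(\nu)n}.$$

**MISE.** Take $m=\lfloor\varepsilon n\rfloor$, with $\varepsilon$ small enough for Proposition 4.1 to apply. We have
$$\|\phi^\flat-\phi\|\le\|\tilde\phi_m-\phi\|+\|\phi\|\mathbf 1_{\hat\theta\ge1}+\mathbf 1_{\hat\theta<1}\sum_{k>m}\|\Phi_k\| .$$
It suffices to show that the last two terms have exponentially small second moments. For the first of them, this follows from (14) with $F=1$.

For the other, let $\hat H:=n^{-1}\sum_iH(X_i)$. By (6), $\|\Phi_k\|\le k\hat H\hat\theta^{k-1}\mathbf 1_{k\le N_T}$. Fix $y\in(\theta,1)$.

- On $\{\hat\theta<y\}$, the sum is at most $\hat H\sum_{k>m}ky^{k-1}$, and $\mathbb E\hat H^2=O(1)$.
- On $\{y\le\hat\theta<1\}$, the sum is at most $\hat HN_T^2$. Choose $s\in(0,s_*)$ so small that $sy>\int(e^{sx}-1)\,\nu(dx)$. By Assumption 4, $\mathbb E_{\nu^s}[\hat H^2N_T^4]=O(n^4)$, and (14) gives an exponentially small bound. ∎

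*Proof of Theorem 4.4.* Subscripts $z$ now refer to the family (4). Let $a:=\frac12\int x^2\,\nu_*(dx)$. Evaluating the function $I$ of the model $\nu_z$ at $s=z$ gives
$$\gamma(\nu_z)\ge z-\int(e^{zx}-1)(1-zx)\,\nu_*(dx)=az^2+O(z^3).$$
If the theorem were false, there would thus be $a'>a$ and $r\in(0,1/\bar x)$ such that $\hat\gamma(z)\ge a'z^2$ on $(0,r)$.

Fix $z_0\in(0,r)$ and let $b(x):=-x/(1-z_0x)$ on $(0,\bar x]$. Then $\nu_z=(1+(z-z_0)b)\nu_{z_0}$ and $\nu_{z_0}(b^2)\le2a/(1-z_0\bar x)$. By Lemma 6.2, for large $T$ the map $z\mapsto\mathbb E_{\nu_z}\hat\phi_T$ has an entire extension $G_T$. This extension does not depend on $z_0$, and
$$\frac1n\log\|G_T(z)\|\le\frac{a|z-z_0|^2}{1-z_0\bar x}+o(1)$$
uniformly in $z$. Since $z_0$ is arbitrarily small, there is $\varepsilon_T\to0$ such that
$$\|G_T(z)\|\le e^{n(a|z|^2+\varepsilon_T)},\qquad|z|\le r. \tag{15}$$
Enlarging $\varepsilon_T$, we may assume that $n\varepsilon_T\to\infty$.

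Put $s:=e^{-4n\varepsilon_T}$ and define the entire function
$$D_n(z):=\frac{\mathcal L\omega_z(0)-\mathcal L\omega_z(s)}s-\frac{\kappa_z(s)}s\,\mathcal L[G_T(z)](s).$$
The two fractions are bounded uniformly in $s>0$ and $|z|\le r$. Also, $|\mathcal LF(s)|\le s^{-1/2}\|F\|=e^{2n\varepsilon_T}\|F\|$ for every $F\in L^2(\mathbb R_+)$. We check the three conditions of Lemma A.1.

- Condition (i) follows from (15).
- For $z\in(0,r)$, identity (1) gives $D_n(z)=s^{-1}\kappa_z(s)\,\mathcal L[\phi_z-G_T(z)](s)$. Together with $\hat\gamma(z)\ge a'z^2$, this gives condition (ii).
- At $z=0$, we have $\kappa_0(s)=\int(sx-1+e^{-sx})\,\nu_*(dx)\in[0,as^2]$. The second term of $D_n(0)$ is therefore at most $as^{1/2}e^{n\varepsilon_T}=ae^{-n\varepsilon_T}$ in absolute value. The first term tends to $\int y\,\omega_0(y)\,dy>0$. This gives condition (iii).

Lemma A.1 yields $a'\le a$, a contradiction. ∎

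## Appendix A: A lemma on entire functions

The following lemma is a local form of the principle behind Carlson's theorem. Its proof adapts Carleman's method (see Boas, 1954) to a quadrant.

**Lemma A.1.** *Let $a,a',r>0$, and let $D_n$ be entire functions such that, as $n\to\infty$:*

*(i) $n^{-1}\log|D_n(z)|\le a|z|^2+o(1)$, uniformly for $|z|\le r$;*

*(ii) $\limsup n^{-1}\log|D_n(x)|\le-a'x^2$ for every $x\in(0,r)$;*

*(iii) $\liminf|D_n(0)|>0$.*

*Then $a'\le a$.*

*Proof.* Let $V_n:=\frac1{2n}\log(|D_n|^2+e^{-2na'r^2})$. These functions are smooth and subharmonic, and for large $n$ they are uniformly bounded on $|z|\le r$. They satisfy
$$V_n(z)\le a|z|^2+o(1),\qquad\limsup V_n(x)\le-a'x^2\ \ (0<x<r),\qquad V_n(0)\ge-o(1).$$
The submean inequality and the identity $|V_n|=2V_n^+-V_n$ give, uniformly for $t\le\log r$,
$$\int_0^{2\pi}|V_n(e^{t+i\varphi})|\,d\varphi\le4\pi ae^{2t}+o(1).$$
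Hence the functions
$$y_n(t):=e^{-2t}\int_0^{\pi/2}V_n(e^{t+i\varphi})\sin(2\varphi)\,d\varphi$$
satisfy $|y_n|\le4\pi a+o(1)$ on compact subsets of $(-\infty,\log r)$.

Subharmonicity means $(\partial_t^2+\partial_\varphi^2)V_n(e^{t+i\varphi})\ge0$. Multiplying by $\sin(2\varphi)$ and integrating twice by parts in $\varphi$ gives
$$y_n''(t)+4y_n'(t)\ge-2e^{-2t}\big(V_n(e^t)+V_n(ie^t)\big).$$
Integrate this against a smooth function $\psi\ge0$ with compact support in $(-\infty,\log r)$. Integration by parts on the left and Fatou's lemma on the right give
$$4\pi a\int|\psi''-4\psi'|\ \ge\ 2(a'-a)\int\psi .$$
Take $\psi(t)=\psi_0((t-\log r)/R)$, where $\psi_0\ge0$ is a fixed nonzero smooth function with compact support in $(-\infty,0)$. As $R\to\infty$, the left side stays bounded while $\int\psi\to\infty$. Therefore $a'\le a$. ∎
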